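\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newcommand{\E}{{\mathcal E}}
\newcommand{\ssss}{{\mathbb S}}
\newcommand{\expe}{{\mathbb E}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{example}{Example}

\title{The Complexity of $f$-Divergences Between Mallows Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kullback-Leibler (KL) divergence between two Mallows models can be computed in polynomial time. This paper determines which other divergences can. Fix a dispersion $\theta\in(0,1)$ and a generator $f$ with power-logarithmic expansions at $0$ and $\infty$, a condition met by all the standard $f$-divergences. Either the $f$-divergence is a linear combination of moments of the log-likelihood ratio, which are tractable, or it is \#P-hard to compute. In particular, the total variation, Hellinger, $\chi^2$ and Jensen-Shannon divergences are \#P-hard at every fixed dispersion. So are the R\'enyi divergences of all real orders other than $0$ and $1$, and the entropy of a mixture of two Mallows models.
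\end{abstract}

\section{Introduction}
\label{sec:intro}

The Mallows model \cite{mallows} and its generalizations \cite{fligner,meek} are popular models for rankings, largely because so much about them can be calculated exactly. They have closed form normalization constants, and a sample is encoded by independent truncated geometric variables. Meil\u{a} \cite{meila} recently added the entropy, crossentropy and KL divergence to this list. The last two are not obvious, because models with different central permutations factor in different coordinates. The aim of \cite{meila} is to extend the advantages of standard exponential families to a family with a discrete parameter.

In a standard exponential family, KL is one of many explicit divergences: the Hellinger, $\chi^2$ and R\'enyi divergences are all expressed through the normalization constant. We show that a permutation parameter changes this. For Mallows models with a common, fixed dispersion, and under a mild regularity condition on $f$, the $f$-divergence is tractable when
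\[
f(t)=\phi(\ln t)+t\,\psi(\ln t)\qquad\text{for some polynomials }\phi,\psi
\]
at all possible values $t$ of the likelihood ratio, and it is \#P-hard in every other case. The input consists of the two central permutations only. The core of the proof is that $\sum_\pi p^{d(\pi,\sigma)}q^{d(\pi,\tau)}$ is \#P-hard at every fixed pair of positive numbers $p,q\ne1$.

The closest earlier result is by Dittmer and Pak \cite{dittmer}. Strengthening \cite{brightwell}, they proved that counting linear extensions of two-dimensional posets is \#P-complete. That count is the rescaled limit of the sum above as $p=q\to0$. It implies that the Hellinger distance is hard if the dispersion is part of the input, but it does not address any fixed dispersion, and our proof does not use it. Total variation is \#P-complete for product distributions \cite{bhatta}. There the instance is encoded in the numerical parameters, and the Hellinger and $\chi^2$ divergences remain easy. Approximations have been studied for $f$-divergences between Ising models \cite{feng} and for total variation between Mallows models \cite{liu}. Other hard problems for Mallows models involve an arbitrary partial order \cite{lu,kenig}, or the consensus of at least three rankings \cite{peters,madarasi}. With two rankings, finding a consensus is trivial.

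Section \ref{sec:bg} gives the definitions. Section \ref{sec:dich} states the dichotomy and derives it from the hardness of the sum above. Section \ref{sec:hard} proves that hardness, first for $p=q$ and then for $p\neq q$. The reductions use interpolation, in the tradition of \cite{valiant,jaeger}. Section \ref{sec:exe} applies the results to specific quantities, and Section \ref{sec:discussion} discusses their scope.

\section{Background}
\label{sec:bg}

\subsection{The Mallows model}

Let $\E$ be a set of $n$ items and $\ssss_\E$ the set of its permutations, written as lists. We write $e\prec_\pi e'$ if $e$ precedes $e'$ in $\pi$, and $\bar\pi$ for the reverse of $\pi$. The inversion distance $d(\pi,\sigma)$ counts the pairs that $\pi$ and $\sigma$ order differently. The Mallows model with center $\sigma$ and dispersion $\theta\in(0,1)$ is
\[
P_{\sigma,\theta}(\pi)=\frac{\theta^{d(\pi,\sigma)}}{Z_n(\theta)},\qquad Z_n(\theta)=\prod_{k=1}^n(1+\theta+\dots+\theta^{k-1}).
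\]
It has a stagewise description \cite{fligner}. Draw independent $s_t\in\{0,\dots,n-t\}$ with probabilities proportional to $\theta^{s_t}$. Then $\pi_t$ is the item of rank $1+s_t$, according to $\sigma$, among the items not yet chosen.

\subsection{The model of computation}

A real number is {\em efficient} if its first $m$ digits can be computed in time polynomial in $m$. To {\em compute} a real valued function means to return its value within $2^{-m}$, where $m$ is given in unary with the input. Hardness is under polynomial time Turing reductions. For rational valued functions it implies hardness of exact evaluation.

Our reductions form linear combinations of polynomially many oracle values. The coefficients have size at most $2^{\rm poly}$ and are computable in polynomial time, so polynomially many digits from the oracle suffice. The one place where this needs an argument is Proposition \ref{prop:move}.

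\subsection{$f$-divergences}

For $f:(0,\infty)\to\mathbb R$ and positive distributions $P,P'$, let
\[
D_f(P\|P')=\sum_\pi P'(\pi)\,f\!\left(\frac{P(\pi)}{P'(\pi)}\right).
\]
Usually $f$ is convex with $f(1)=0$, but we assume this only where stated.

A {\em power-log sum} is a finite sum of terms $c\,t^\alpha(\ln t)^j$, with $c$ real, $\alpha$ efficient and $j\ge0$ an integer. We call $f$ {\em tame} if there are power-log sums $f_0,f_\infty$ and reals $\gamma<\gamma'$ such that
\begin{equation}\label{eq:tame}
f(t)=f_0(t)+O(t^{\gamma'})\quad(t\to0),\qquad f(t)=f_\infty(t)+O(t^{\gamma})\quad(t\to\infty).
\end{equation}
This puts no restriction on $f$ in any compact subinterval of $(0,\infty)$. Power-log sums are tame, which covers KL, Hellinger, $\chi^2$ and the $\alpha$-divergences. Semialgebraic functions are tame by their Puiseux expansions, which covers the total variation, Le Cam and hockey-stick divergences. The Jensen-Shannon generator $\frac12[t\ln t-(1+t)\ln\frac{1+t}2]$ is tame with $\gamma=0$, $\gamma'=1$.

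\subsection{The two-center sum}

For $\sigma,\tau\in\ssss_\E$ and $p,q>0$ define
\[
W_{\sigma,\tau}(p,q)=\sum_{\pi\in\ssss_\E}p^{d(\pi,\sigma)}q^{d(\pi,\tau)}.
\]
The summand equals $w(\pi)=\prod_{e\prec_\pi e'}w(e,e')$, where $w(e,e')=p^{[e'\prec_\sigma e]}q^{[e'\prec_\tau e]}$ and brackets denote indicators. We write $W_U$ for the sum obtained by restricting $\sigma,\tau$ to $U\subseteq\E$. Clearly
\begin{equation}\label{eq:sym}
W_{\sigma,\tau}(p,q)=W_{\tau,\sigma}(q,p)=q^{\binom n2}\,W_{\sigma,\bar\tau}(p,1/q).
\end{equation}
A {\em corner} is a set of items that is an initial or final segment of $\sigma$, and also an initial or final segment of $\tau$. Let $\binom nk_x=Z_n(x)/(Z_k(x)Z_{n-k}(x))$ be the Gaussian binomial coefficient. For fixed $k$ and positive $x\ne1$, it is a polynomial in $x^n$.

\begin{prop}[Deleting a corner]\label{prop:corner}
Let $U$ be a corner with $k$ items. Then $W_\E/(W_UW_{\E\setminus U})$ equals $\binom nk_{pq}$ if $U$ lies at the same end of $\sigma$ and $\tau$, and $q^{k(n-k)}\binom nk_{p/q}$ if it lies at opposite ends.
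\end{prop}

{\bf Proof} A permutation consists of an order on $U$, an order on $\E\setminus U$, and an interleaving. If the interleaving inverts $j$ pairs relative to $\sigma$, its weight is $(pq)^j$ in the first case and $p^jq^{k(n-k)-j}$ in the second. The sum of $x^j$ over interleavings is $\binom nk_x$, by the same decomposition applied to $Z_n(x)$. \qed

\section{Tractable and intractable divergences in the Mallows family}
\label{sec:dich}

\begin{theorem}[Dichotomy for $f$-divergences]\label{thm:main}
Fix an efficient $\theta\in(0,1)$ and a tame $f$. Consider computing $D_f(P_{\sigma,\theta}\|P_{\tau,\theta})$ from $\sigma$ and $\tau$.
\begin{enumerate}
\item If there are polynomials $\phi,\psi$ with $f(t)=\phi(\ln t)+t\,\psi(\ln t)$ for all $t\in\{\theta^k:k\in\mathbb Z\}$, then $D_f$ is a fixed linear combination of moments of the log-likelihood ratio under the two models. Each of these is computable in polynomial time.
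\item Otherwise, computing $D_f$ is \#P-hard.
\end{enumerate}
\end{theorem}

This section derives Theorem \ref{thm:main} from the following result, which is proved in Section \ref{sec:hard}.

\begin{theorem}[Hardness of the two-center sum]\label{thm:W}
For all fixed efficient $p,q>0$ with $p\ne1$ and $q\neq1$, computing $W_{\sigma,\tau}(p,q)$ is \#P-hard.
\end{theorem}

In the excluded cases the sum is $Z_n(q)$ or $Z_n(p)$.

\subsection{A divergence as a linear functional}

The likelihood ratio $P_{\sigma,\theta}/P_{\tau,\theta}$ equals $\theta^{L}$, where $L(\pi)=d(\pi,\sigma)-d(\pi,\tau)$. The generating function of $L$ is the Laurent polynomial
\begin{equation}\label{eq:Phi}
\Phi_{\sigma,\tau}(y)=\expe_{P_{\tau,\theta}}[y^L]=\frac{W_{\sigma,\tau}(y,\theta/y)}{Z_n(\theta)}.
\end{equation}
Define a linear functional $\Lambda$ on Laurent polynomials by $\Lambda(y^k)=f(\theta^k)$. Then $D_f(P_{\sigma,\theta}\|P_{\tau,\theta})=\Lambda(\Phi_{\sigma,\tau})$. Put
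\[
s=y+\theta/y,\qquad \delta=y-\theta/y,\qquad \Delta=s^2-(1+\theta)^2 .
\]
The only positive zeros of $\Delta$ are $y=1$ and $y=\theta$.

\begin{prop}[Shifting the likelihood ratio]\label{prop:shift}
With an oracle for $D_f$, one can compute $\Lambda(\Phi_{\sigma,\tau}\,\Delta\,y^k)$ in time polynomial in $n$, $|k|$ and $m$.
\end{prop}

{\bf Proof} By Proposition \ref{prop:corner}, appending lists $\sigma',\tau'$ of new items to $\sigma,\tau$ multiplies $\Phi_{\sigma,\tau}$ by $\Phi_{\sigma',\tau'}$. One available factor is $\Phi_{12,21}=s/(1+\theta)$.

Next take $\sigma'=1234$, $\tau'=2413$, and write $p=y$, $q=\theta/y$. These lists disagree on three pairs. Sorting permutations by the number $i$ of those pairs that they invert relative to $\sigma'$ gives $W_{\sigma',\tau'}=\sum_{i=0}^3c_ip^iq^{3-i}$, where $c_i$ depends only on $\theta$. The permutations with $i=0$ are $1234$, $1324$, $1342$, $3124$, $3142$. Those with $i=3$ are $2413$, $2431$, $4213$, $4231$, $4321$. Hence
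\[
c_0=1+\theta+2\theta^2+\theta^3,\qquad c_3=1+2\theta+\theta^2+\theta^3 .
\]
By \eqref{eq:sym}, $W_{\sigma',\tau'}-W_{\tau',\sigma'}=\delta\,[(c_3-c_0)s^2+{\rm const}]$. This vanishes at $y=1$, which determines the constant, so
\[
\Phi_{1234,2413}-\Phi_{2413,1234}=\frac{\theta(1-\theta)}{Z_4(\theta)}\,\delta\,\Delta .
\]
The oracle therefore supplies $\Lambda(\Phi_{\sigma,\tau}\Delta s^j)$ and $\Lambda(\Phi_{\sigma,\tau}\Delta\,\delta s^j)$ for all $j\ge0$. Since $y=(s+\delta)/2$, $y^{-1}=(s-\delta)/(2\theta)$ and $\delta^2=s^2-4\theta$, the monomial $y^k$ is a linear combination of the $s^j$ and $\delta s^j$ with $j\le|k|$, with coefficients of size $2^{O(|k|)}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{The tractable case} Here
\[
D_f=\expe_{P_{\tau,\theta}}[\phi(L\ln\theta)]+\expe_{P_{\sigma,\theta}}[\psi(L\ln\theta)].
\]
The variable $L$ is a sum of signs, one for each pair on which $\sigma$ and $\tau$ disagree. So $L^j$ is a sum of at most $n^{2j}$ terms, each determined by the relative order of at most $2j$ items. Follow these items through the stagewise construction. Record the order in which they are chosen, and the rank of each unchosen one among all remaining items. This is a Markov chain with $O(n^{2j})$ states and explicit transitions, so its final law is computable in polynomial time. This argument is not new: it is the recursion of \cite{meila} with more tracked items (see also \cite{kenig}).

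\paragraph{The hard case} Write $\Phi=\Phi_{\sigma,\tau}$. By \eqref{eq:Phi} and Theorem \ref{thm:W}, it is enough to compute $C\,\Phi(z)$ for one efficient positive $z\notin\{1,\theta\}$ and some constant $C\ne0$. The value of $C$ is then obtained from an instance with $\sigma=\tau$, for which $\Phi=1$.

Let $R(y)=\prod_\alpha(y-\theta^\alpha)^r$, where $\alpha$ runs over the distinct exponents in $f_0$ and $f_\infty$, and $r$ exceeds every power of the logarithm in them. The sequence $h(k)=\Lambda(R\,y^k)$ results from applying $R$, as a polynomial in the shift operator, to $k\mapsto f(\theta^k)$. This operator annihilates $f_0(\theta^k)$ and $f_\infty(\theta^k)$. By \eqref{eq:tame}, $h(k)=O(\theta^{\gamma'k})$ as $k\to+\infty$ and $h(k)=O(\theta^{\gamma k})$ as $k\to-\infty$.

Suppose first that $h$ is not identically zero. Then $\hat h(z)=\sum_kh(k)z^{-k}$ is a nonzero analytic function on the annulus $\theta^{\gamma'}<|z|<\theta^\gamma$. Fix a positive rational $z$ in it with $\hat h(z)\Delta(z)\neq0$. Expanding $\Phi\Delta$ into monomials gives
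\[
\sum_{k\in\mathbb Z}z^{-k}\,\Lambda(\Phi\,\Delta\,R\,y^k)=\hat h(z)\,\Delta(z)\,\Phi(z).
\]
The $k$-th term is at most $2^{O(n^2)-\varepsilon|k|}$ in absolute value, for a constant $\varepsilon>0$. So polynomially many terms suffice, and Proposition \ref{prop:shift} computes them.

Suppose next that $h\equiv0$. Solving this linear recurrence gives $f(\theta^k)=\sum_\alpha g_\alpha(k)\theta^{\alpha k}$ on all of $\mathbb Z$, with polynomials $g_\alpha$ of degree less than $r$. As we are not in the tractable case, $g_\beta\ne0$ for some $\beta\notin\{0,1\}$. Put $z=\theta^\beta$ and
\[
R_1(y)=(y-z)^{\deg g_\beta}\prod_{\alpha\ne\beta}(y-\theta^\alpha)^r .
\]
Then $\Lambda(R_1y^k)=c\,z^k$ for all $k$, with $c\ne0$. Hence $\Lambda(\Phi\Delta R_1)=c\,\Delta(z)\Phi(z)$, and Proposition \ref{prop:shift} computes this number. \qed

\section{Hardness of $W_{\sigma,\tau}(p,q)$}
\label{sec:hard}

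By \eqref{eq:sym} we may assume $p,q\in(0,1)$. Throughout, $p$ and $q$ are fixed and efficient, and
\[
a=pq,\qquad b=p/q .
\]
Sections \ref{sec:int} and \ref{sec:cut} treat $p=q$. Sections \ref{sec:pin} and \ref{sec:move} reduce that case to all the others.

\subsection{Equal parameters: an integral over intervals}
\label{sec:int}

Take $n$ intervals on the line with $2n$ distinct endpoints. Write $J<J'$ if each endpoint of $J$ is to the left of the corresponding endpoint of $J'$. Two intervals are then incomparable exactly when they are nested. In a linear order of the intervals, a {\em violation} is a pair $J<J'$ in which $J'$ comes first.

Consecutive endpoints bound $2n-1$ {\em cells}, of lengths $\lambda_1,\dots,\lambda_{2n-1}$. Choose a point $x_J$ in each interval $J$, and let $v(x)$ be the number of violations in the order of these points. Define
\begin{equation}\label{eq:I}
I(\lambda)=\int_{\prod J}a^{v(x)}\,dx=\sum_{\rm placements}a^{v}\prod_i\frac{\lambda_i^{k_i}}{k_i!}.
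\end{equation}
A {\em placement} assigns each interval to a cell inside it, and orders the $k_i$ intervals assigned to cell $i$. The right side is a homogeneous polynomial of degree $n$, determined by the order of the endpoints. We use it to define $I(\lambda)$ for zero and negative lengths as well.

\begin{prop}[The integral from the two-center sum]\label{prop:int}
Let $p=q$. With an oracle for $W(p,p)$, one can compute $I(\lambda)$ for $\lambda\in\{-1,0,1\}^{2n-1}$ in polynomial time.
\end{prop}

{\bf Proof idea} We fill the line with about $M$ background items per unit length. They form a Mallows permutation, whose fluctuations matter only near the endpoints. Up to an exponentially small error, the normalized sum is a polynomial in $M$ with leading coefficient $I(\lambda)$.

\medskip
{\bf Proof} The function $u\mapsto I(\lambda+u{\bf 1})$ is a polynomial of degree at most $n$. Its values at $u=2,\dots,n+2$ determine its value at $0$. So it suffices to compute $I(\lambda)$ when all $\lambda_i\in\{1,\dots,n+3\}$.

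\paragraph{The instance} Put $M\lambda_i$ background points in cell $i$, and $M$ points beyond each of the two outermost endpoints. Number them $1,\dots,N$ from the left and regard them as degenerate intervals. Let $\sigma$ and $\tau$ order all $N+n$ items by left and by right endpoint. A nested pair has weight $p$ in either order. A comparable pair has weight $a$ if violated and $1$ otherwise.

A permutation of all items consists of a permutation $\rho$ of the background and an insertion of the $n$ intervals into its gaps $t=0,\dots,N$. Label an endpoint by the number $c$ of background points to its left, and let
\[
h_c(t)=|\{1,\dots,c\}\setminus\{\rho_1,\dots,\rho_t\}| .
\]
Suppose that an interval with endpoints $c<c'$ is inserted in gap $t$. Its violations with the background contribute a {\em left factor} $a^{h_c(t)}$ and a {\em right factor} $a^{h_{c'}(t)+t-c'}$. Therefore
\begin{equation}\label{eq:F}
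F(M):=\frac{W_{\sigma,\tau}(p,p)}{p^{d(\sigma,\tau)}Z_N(a)}=\expe_{\rho\sim P_{{\rm id},a}}\Big[\sum_{\rm insertions}a^v\prod(\text{left and right factors})\Big],
\end{equation}
where $v$ counts violations among the $n$ intervals. There are at most $(N+n)^n$ insertions, and each term lies in $[0,1]$.

\paragraph{Localization} Let $\xi_t$ be independent with $\Pr[\xi_t=j]=(1-a)a^j$ for $j\ge0$. Generate $\rho$ stagewise from $s_t=\xi_t\bmod(N-t+1)$, which has the required law. Then
\begin{equation}\label{eq:h}
h_c(0)=c,\qquad h_c(t)=h_c(t-1)-[\,s_t<h_c(t-1)\,].
\end{equation}
Take an integer $K\geq1$, let $K'=\lceil2K/(1-a)\rceil$, and assume $M>2K'$. The {\em window} of $c$ is the set of gaps $c-K',\dots,c+K'$. The $2n$ windows are disjoint.

Consider the event that $\xi_1,\dots,\xi_N<K$ and that, for every endpoint $c$, at least $K$ of $\xi_{c+1},\dots,\xi_{c+K'}$ are zero. By Chernoff's bound it fails with probability at most $Na^K+2ne^{-K/4}$. On this event $s_t=\xi_t$ in every window, and \eqref{eq:h} gives
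\[
h_c(t)=c-t\quad\text{for }t\le c-K,\qquad h_c(t)=0\quad\text{for }t\ge c+K'.
\]
So a left factor is at most $a^K$ before its window and equals $1$ after it. A right factor equals $1$ before its window and is at most $a^K$ after it.

Now define modified factors, for every $\xi$. A left factor is $0$ before its window and $1$ after it, and a right factor is $1$ before and $0$ after. Inside the window, compute $h_c$ from \eqref{eq:h} with $\xi_t$ in place of $s_t$, starting from $h_c(c-K')=K'$. These factors also lie in $[0,1]$. If $F^*(M)$ denotes the right side of \eqref{eq:F} with the modified factors, then
\begin{equation}\label{eq:err}
|F(M)-F^*(M)|\le(N+n)^n\big((N+1)a^K+2ne^{-K/4}\big).
\end{equation}

\paragraph{Polynomiality} Condition on the $\xi_t$ in the windows, whose joint law does not depend on $M$. The modified weight of an interval at a given position of a given window is then independent of $M$. Between the two windows bounding cell $i$ lie $g_i=M\lambda_i-2K'-1$ gaps. In these gaps an interval has weight $1$ if it contains cell $i$, and $0$ otherwise. Beyond the outermost windows it has weight $0$.

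There are $\binom{g_i+k-1}{k}$ ways to insert $k$ intervals in a prescribed order into $g_i$ gaps. This is a polynomial in $M$ with leading term $(M\lambda_i)^k/k!$. Thus the modified sum is a polynomial in $M$ of degree at most $n$. Its $M^n$ term comes from the insertions that avoid all windows, and by \eqref{eq:I} the coefficient is $I(\lambda)$. After averaging, the same holds for $F^*$.

The $n$-th finite difference of $F$ over $M=2K'+1,\dots,2K'+n+1$ is therefore $n!\,I(\lambda)$, with error at most $2^n$ times the largest bound \eqref{eq:err}. Since $N=O(n^2(K+n))$, a value of $K$ polynomial in $n$ and $m$ makes the error less than $2^{-m}$. \qed

\subsection{Counting cuts with signed lengths}
\label{sec:cut}

\begin{prop}[The integral is hard]\label{prop:cut}
For fixed efficient $a\in(0,1)$, computing $I(\lambda)$ from a family of intervals and a vector $\lambda\in\{-1,0,1\}^{2n-1}$ is \#P-hard.
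\end{prop}

{\bf Proof idea} An interval of total length zero cancels the sum unless another interval is placed inside it. With enough of these, every other interval is forced to one of its two ends. What remains is an Ising model.

\medskip
{\bf Proof} We reduce from counting the maximum cuts of a graph, which is \#P-hard \cite{jerrum}. Let the vertices be $1,\dots,k$, let $E$ be the edge set, and let $\iota$ be the word $12\cdots k$. Take a word $\omega=\iota\cdots\bar\iota$ in the vertices, to be specified below.

\paragraph{Traps and chords} For each position of $\omega$ take an interval, called a {\em trap}. The traps are disjoint and are arranged in the order of their positions. A {\em chord} is an interval whose endpoints lie inside two different traps. Each vertex $x$ gets a {\em short} chord between every two consecutive occurrences of $x$, and a {\em long} chord between its first and last occurrences. There are $|\omega|$ traps and $|\omega|$ chords.

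Each trap contains two chord endpoints. Order them so that the short chords of each vertex are disjoint and lie inside its long chord. Give the three cells of each trap the lengths $1,0,-1$, and give the cells between traps length $0$.

Group the placements in \eqref{eq:I} by the trap that receives each chord. Within a group, the violations between intervals placed in different traps are fixed, and the rest of the sum factors over the traps. A trap that receives no chord contributes its total length, which is $0$. So only groups with exactly one chord per trap survive.

Suppose that a trap of length $\ell$ receives one chord, which overlaps it in length $\mu$. If the chord contains the trap, the factor is $\ell\mu$. If the chord has an endpoint in the trap, the violating region is a triangle and the factor is $\ell\mu+(a-1)\mu^2/2$. These polynomial identities hold for positive lengths, hence for all lengths. Here $\ell=0$, and $\mu=\pm1$ in the second case. So every chord must sit in one of its two end traps, where it contributes $(a-1)/2$.

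The chords of $x$ form a cycle through the traps of $x$. This leaves two possibilities. Either all its short chords sit at their right ends and its long chord at its left end, or the reverse holds. Let $S$ be the set of vertices of the first kind.

\paragraph{The remaining violations} Intervals placed in different traps can form a violation only if they are chords $J<J'$ that {\em cross}, that is, overlap without being nested. Crossing chords belong to different vertices. They form a violation exactly when $J$ sits at its right end and $J'$ at its left end.

Fix $x<y$ and delete all other letters from $\omega$. The result starts and ends with $x$. Let $r=r_{xy}$ be its number of runs of $y$; our words will have $r\ge2$. Let $X_1,\dots,X_r$ be the short chords of $x$ that jump over a run of $y$. Let $Y_1,\dots,Y_{r-1}$ be the short chords of $y$ that jump over a run of $x$, and let $Y$ be the long chord of $y$. The crossing pairs for $x$ and $y$ are exactly
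\[
X_i<Y_i,\quad Y_i<X_{i+1}\quad(1\le i<r),\qquad X_1<Y,\qquad Y<X_r .
\]
If $x,y\in S$, only $(X_1,Y)$ is violated. If $x,y\notin S$, only $(Y,X_r)$ is. If just $x$ is in $S$, the violations are the $r-1$ pairs $(X_i,Y_i)$. If just $y$ is, they are the $r-1$ pairs $(Y_i,X_{i+1})$. Hence
\begin{equation}\label{eq:ising}
I(\lambda)=\Big(\frac{a-1}2\Big)^{|\omega|}a^{\binom k2}\sum_{S}\ \prod_{x<y\text{ separated by }S}a^{r_{xy}-2}.
\end{equation}

\paragraph{The word} For an edge $xy$ with $x<y$, let $\rho_{xy}$ be a list of all vertices that starts with $x,y$. For integers $i,j\ge0$ take
\[
\omega=\iota\ \prod_{xy\in E}\big((xy)^j\,\rho_{xy}\,\iota\,\bar\rho_{xy}\,\iota\big)\ \iota^{\,i+1}\ \bar\iota .
\]
For any $x<y$, the number $r_{xy}$ counts the occurrences of $xy$ in the restricted word. Let $j=0$ first. The initial $\iota$ contributes $1$. Each edge contributes $3$, because a list and its reverse restrict to $xy$ and $yx$ in some order. The tail contributes $i+1$. The prefix $(xy)^j$ adds $j$ for its own pair, and for other pairs it can only lengthen a run. Thus $r_{xy}-2=3|E|+i+j\,[xy\in E]$, and the sum in \eqref{eq:ising} is
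\[
\sum_Sa^{(3|E|+i)\,|S|(k-|S|)+j\,{\rm cut}(S)} .
\]
This is a polynomial in $a^i$ and $a^j$, of degree at most $k^2$ in each. Interpolation over $0\le i,j\le k^2$, followed by rounding, gives the number of sets $S$ for each value of the pair $(|S|(k-|S|),{\rm cut}(S))$. In particular it gives the number of maximum cuts. \qed

Propositions \ref{prop:int} and \ref{prop:cut} prove Theorem \ref{thm:W} for $p=q$.

\subsection{Unequal parameters: pinwheels}
\label{sec:pin}

Now let $p\ne q$, so that $|\ln a|>|\ln b|>0$. Nested pairs then have a preferred order, and the argument of Section \ref{sec:int} no longer applies. Instead we replicate one item and study the poles of the resulting generating function.

Distinguish an item $o$. Every other item $e$ has a {\em type}, given by its position relative to $o$, and a {\em charge} $c(e)=w(e,o)/w(o,e)$:
\[
\begin{array}{c|cccc}
\text{type}&A&B&C&D\\\hline
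\text{in }\sigma&\text{before}&\text{before}&\text{after}&\text{after}\\
\text{in }\tau&\text{before}&\text{after}&\text{after}&\text{before}\\
\text{charge}&1/a&1/b&a&b
\end{array}
\]
For a set $U$ not containing $o$, let $U[\ell]$ consist of $U$ and $\ell$ copies of $o$. The copies are consecutive, and in the same order, in $\sigma$ and $\tau$. Define
\[
G_U(X)=\sum_{\ell\ge0}\frac{W_{U[\ell]}\;X^\ell}{Z_\ell(a)\prod_{e\in U}w(o,e)^\ell}.
\]
The internal order of the copies contributes $Z_\ell(a)$ to $W_{U[\ell]}$. A copy placed after exactly $t$ items of $\pi\in\ssss_U$ has weight $c(\pi_1)\cdots c(\pi_t)\prod_ew(o,e)$. Summing over the number of copies in each gap gives
\begin{equation}\label{eq:G}
G_U(X)=\sum_{\pi\in\ssss_U}w(\pi)\prod_{t=0}^{|U|}\frac1{1-X\,c(\pi_1)\cdots c(\pi_t)} .
\end{equation}

A nonempty set $V$ is {\em neutral} if its charges multiply to $1$. An ordering of a neutral set is {\em primitive} if no proper prefix is neutral. Let
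\[
\Gamma_V(X)=\sum_{\pi\in\ssss_V\text{ primitive}}w(\pi)\prod_{t=1}^{|V|-1}\frac1{1-X\,c(\pi_1)\cdots c(\pi_t)},
\]
which has no pole at $X=1$. Write $w(V,V')=\prod_{e\in V,e'\in V'}w(e,e')$. If $U$ is neutral, cutting each $\pi$ in \eqref{eq:G} after its neutral prefixes gives
\begin{equation}\label{eq:cluster}
G_U(X)=\sum_{(V_1,\dots,V_k)}\frac{\prod_{i<j}w(V_i,V_j)\ \prod_i\Gamma_{V_i}(X)}{(1-X)^{k+1}},
\end{equation}
where the sum is over ordered partitions of $U$ into neutral sets.

A {\em pinwheel} is a set with one item of each type that is arranged around $o$ in one of the following two ways:
\[
\begin{array}{lll}
\text{positive:}&\sigma=B\,A\,o\,C\,D,&\tau=A\,D\,o\,B\,C;\\
\text{negative:}&\sigma=A\,B\,o\,D\,C,&\tau=D\,A\,o\,C\,B.
\end{array}
\]

\begin{prop}[Small neutral sets cancel, except pinwheels]\label{prop:pin}
Suppose that $\sigma$ and $\tau$ list the items of type $B$ in opposite orders, and likewise those of type $D$. If $V$ is neutral, $|V|\le4$, and $V$ is not a pinwheel, then $\Gamma_V(1)=0$. For a positive pinwheel,
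\[
\Gamma_V(1)=\kappa:=\frac{p^3q^3(1-p^2)(1-q^2)}{(1-pq)(q-p)}\neq0 .
\]
\end{prop}

{\bf Proof} We prove the first claim by induction on $|V|$. In \eqref{eq:cluster} for $G_V$, the terms with $k\ge2$ have at most a simple pole at $1$, because each of their factors $\Gamma$ vanishes there. Hence $\Gamma_V(1)=\lim_{X\to1}(1-X)^2G_V(X)$.

Suppose that $V\cup\{o\}$ can be reduced to $\{o\}$ by successively deleting corners. Then Proposition \ref{prop:corner} writes $W_{V[\ell]}/Z_\ell(a)$ as an exponential in $\ell$ times a polynomial in $a^\ell$ and $b^\ell$. This is a linear combination of geometric sequences, so $G_V$ has only simple poles and $\Gamma_V(1)=0$. We show that such a reduction exists.

Call the first and last places of $\sigma$ and of $\tau$, restricted to the current items, the four {\em ends}. An item that holds two ends is a corner. Let $i=\#C-\#A$ and $j=\#D-\#B$, counted in $V$. Then $a^ib^j=1$, so either $i=j=0$ or $|j|>|i|\ge1$. There are three cases.
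\begin{itemize}
\item $V$ has only types $A,C$, or only types $B,D$. The items of each type form a corner.
\item $V$ has one item of each type. If four different items hold the ends, $V$ is a pinwheel. So some item holds two ends, and we delete it. Three, two, or one remaining items of distinct types hold respectively four, at least three, or two ends. Thus we can keep deleting.
\item $|j|>|i|\geq 1$. As $|V|\le4$, the set consists of one item of type $A$ or $C$, together with two or three items that are all of type $B$ or all of type $D$. The two types present hold three ends. By the hypothesis, only the single item and the $B$ or $D$ item farthest from $o$ can hold an end. So one of these two is a corner. We keep deleting until one type is left, and its items form a corner.
\end{itemize}

Now let $V$ be a positive pinwheel. The weights are
\[
\begin{array}{ll}
w(A,C)=w(A,D)=w(B,C)=1,&w(C,A)=w(D,A)=w(C,B)=pq,\\
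w(A,B)=w(D,B)=w(D,C)=p,&w(B,A)=w(B,D)=w(C,D)=q .
\end{array}
\]
An ordering is primitive unless its first two items are $\{A,C\}$ or $\{B,D\}$. For each of the other four choices of the first pair, the sum at $X=1$ splits into four factors: the sum over the two orders of the first pair, including the term $t=1$; the same for the last pair, including $t=3$; the weight between the pairs; and the term $t=2$. With $\eta=(1-pq)(q-p)$, these are
\[
\begin{array}{c|c|c|c|c}
&\text{first pair}&\text{last pair}&\text{between}&t=2\\\hline
\{A,B\}&-pq(1-p^2)/\eta&-pq(1-p^2)/\eta&q&-p^2/(1-p^2)\\
\{C,D\}&q^2(1-p^2)/\eta&q^2(1-p^2)/\eta&p^4q^3&1/(1-p^2)\\
\{A,D\}&p^2q(1-q^2)/\eta&p^2q(1-q^2)/\eta&p^3&-q^2/(1-q^2)\\
\{B,C\}&-p(1-q^2)/\eta&-p(1-q^2)/\eta&pq^4&1/(1-q^2)
\end{array}
\]
For instance, the first entry is $p/(1-1/a)+q/(1-1/b)$. Adding the products of the rows,
\begin{align*}
\eta^2\,\Gamma_V(1)&=p^3q^4(1-q^2)(1-p^4)-p^4q^3(1-p^2)(1-q^4)\\
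&=p^3q^3(1-p^2)(1-q^2)\,[\,q(1+p^2)-p(1+q^2)\,].
\end{align*}
The last factor equals $\eta$. \qed

\subsection{Changing the parameters}
\label{sec:move}

\begin{prop}[Two new parameter pairs]\label{prop:move}
Let $p\ne q$ in $(0,1)$. With an oracle for $W(p,q)$, one can compute $W(q^3,q)$ and $W(p^4/q^4,\,p^4)$ in polynomial time.
\end{prop}

{\bf Proof idea} We build $4n$ items that split into pinwheels in only one way. In the leading coefficient of $G_U$ at $X=1$, each pinwheel behaves as a single item, with new pair weights.

\medskip
{\bf Proof} Given permutations $\rho,\rho',\rho''$ of $\{1,\dots,n\}$, let $U=\{A_i,B_i,C_i,D_i: i\le n\}$ and
\begin{align*}
\sigma&=(B_iA_i)_{i\in\rho}\ \ o\ \ (C_iD_i)_{i\in\rho'},\\
\tau&=(A_i)_{i\in\rho''}\ (D_i)_{i\in\bar\rho'}\ \ o\ \ (B_iC_i)_{i\in\bar\rho}.
\end{align*}
A subscript $i\in\rho$ means concatenation in the order $\rho$. The letters agree with the types, and the hypothesis of Proposition \ref{prop:pin} holds.

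\paragraph{The leading coefficient} The order of the pole at $1$ of a term in \eqref{eq:cluster} is at most one plus the number of its parts with $\Gamma_V(1)\ne0$. Such parts have at least four items. So the order is at most $n+1$, with equality only for partitions into $n$ pinwheels.

There are no negative pinwheels, since every $A$ precedes every $D$ in $\tau$. The set $\{A_i,B_j,C_k,D_l\}$ is a positive pinwheel exactly when $j\preceq_\rho i$, $j\preceq_{\bar\rho}k$ and $k\preceq_{\rho'}l$. In a partition into pinwheels, each of the maps $j\mapsto i$, $j\mapsto k$, $k\mapsto l$ is a bijection that moves no element backwards in some linear order. Each is therefore the identity, and the parts are $V_i=\{A_i,B_i,C_i,D_i\}$.

For $i\ne j$ let $\epsilon,\epsilon',\epsilon''$ indicate that $j$ precedes $i$ in $\rho,\rho',\rho''$ respectively. Counting the pairs in which an item of $V_j$ precedes an item of $V_i$, first in $\sigma$ and then in $\tau$, gives
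\[
w(V_i,V_j)=p^{\,4+4\epsilon+4\epsilon'}\;q^{\,5+4(1-\epsilon)+(1-\epsilon')+\epsilon''}.
\]
Summing over the orders of the parts,
\begin{multline}\label{eq:three}
\lim_{X\to1}(1-X)^{n+1}G_U(X)\\
=\kappa^n(p^4q^{10})^{\binom n2}\sum_{\pi\in\ssss_{\{1,\dots,n\}}}\Big(\frac{p^4}{q^4}\Big)^{d(\pi,\rho)}\Big(\frac{p^4}q\Big)^{d(\pi,\rho')}q^{d(\pi,\rho'')}.
\end{multline}
For $\rho=\bar\rho'$ the sum is $b^{4\binom n2}W_{\rho',\rho''}(q^3,q)$. For $\rho''=\rho'$ it is $W_{\rho,\rho'}(p^4/q^4,p^4)$.

\paragraph{Computing the limit} Let $Q(X)=\prod_{|i|,|j|\le n}(1-a^ib^jX)^{4n+1}$. By \eqref{eq:G}, $QG_U$ is a polynomial of degree less than $\deg Q=O(n^3)$. Its coefficients are linear combinations of the oracle values $W_{U[\ell]}$ with $\ell<\deg Q$. Write $Q=(1-X)^\nu Q_1$ with $Q_1(1)\ne0$. The limit in \eqref{eq:three} is the coefficient of $(1-X)^{\nu-n-1}$ in the expansion of $QG_U$ at $1$, divided by $Q_1(1)$.

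This needs only polynomial precision, provided that we know which of the $a^ib^j$ equal $1$ and that the others are at least $2^{-\rm poly}$ away from $1$. To arrange this, let $T$ be a large polynomial in $n$ and $m$. Approximating the $a^ib^j$ with $(i,j)\ne(0,0)$, we either certify that all are at least $2^{-T-1}$ away from $1$, or find one within $2^{-T}$ of $1$. In the first case we are done.

In the second case $p^{i+j}q^{i-j}$ is within $2^{-T}$ of $1$, which forces $i\ne j$. The number $\tilde q=p^{(i+j)/(j-i)}$ is within $O(2^{-T})$ of $q$, so it is bounded away from $0$, $1$ and $p$. For the pair $(p,\tilde q)$, every product of charges is a known integer power of $p^{1/(j-i)}$. It equals $1$ or differs from $1$ by $\Omega(1/n)$. Thus the procedure for $(p,\tilde q)$ has coefficients of size $2^{{\rm poly}(n)}$, independently of $T$. Replacing $\tilde q$ by $q$ changes its oracle values, and the sum in \eqref{eq:three}, by at most $2^{{\rm poly}(n)-T}$. So we may run it with the oracle for $(p,q)$. \qed

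{\bf Proof of Theorem \ref{thm:W}} The case $p=q$ is settled. For $p\ne q$ in $(0,1)$, apply Proposition \ref{prop:move} three times, using its first output once and then its second output twice. Up to the symmetries \eqref{eq:sym}, this gives
\[
(p,q)\ \longrightarrow\ (q,q^3)\ \longrightarrow\ (q^4,q^8)\ \longrightarrow\ (q^{16},q^{16}),
\]
where an oracle for each pair computes the next. The last pair has equal entries, so it is \#P-hard. \qed

\section{Examples}
\label{sec:exe}

All dispersions and orders below are fixed and efficient, and dispersions lie in $(0,1)$.

\begin{corollary}[The special role of KL]\label{cor:kl}
Let $f$ be tame and convex with $f(1)=0$, and consider Mallows models with a common dispersion.
\begin{enumerate}
\item If $f(t)=O(|\ln t|)$ at $0$ and $f(t)=O(t\ln t)$ at $\infty$, then $D_f(P\|P')$ is either a fixed linear combination of $KL(P\|P')$ and $KL(P'\|P)$, or \#P-hard.
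\item If $f(t)=O(1+t)$ and $f$ is not affine, then $D_f$ is \#P-hard.
\end{enumerate}
\end{corollary}

{\bf Proof} Suppose that case 1 of Theorem \ref{thm:main} holds. The growth of $f$ at $0$ bounds $\deg\phi$, and its growth at $\infty$ bounds $\deg\psi$. In the first statement both degrees are at most $1$, and the constant terms cancel in $D_f$ because $f(1)=0$. In the second, $\phi$ and $\psi$ are constant. Then $f$ agrees with an affine function at all $\theta^k$, and by convexity it is affine, a contradiction. \qed

The second statement covers the total variation, Hellinger, Jensen-Shannon, Le Cam and hockey-stick divergences. In particular, the Bayes error $(1-{\rm TV})/2$ for deciding between two equally likely centers from one ranking is \#P-hard.

\begin{example}[R\'enyi divergences]\rm
For any dispersions $\theta,\theta'$, equal or not, and any real $\alpha\notin\{0,1\}$, the R\'enyi divergence of order $\alpha$ between $P_{\sigma,\theta}$ and $P_{\tau,\theta'}$ is
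\[
\frac1{\alpha-1}\ln\frac{W_{\sigma,\tau}(\theta^\alpha,(\theta')^{1-\alpha})}{Z_n(\theta)^\alpha Z_n(\theta')^{1-\alpha}} .
\]
Since $|\ln W|=O(n^2)$, computing it also computes $W$, so it is \#P-hard by Theorem \ref{thm:W}. Taking $\alpha=2$ gives the same for $\chi^2$. The tractable order $\alpha=1$ of \cite{meila} is thus isolated.
\end{example}

\begin{example}[Entropy of a mixture]\rm
The entropy of $\frac12P_{\sigma,\theta}+\frac12P_{\tau,\theta}$ is the Jensen-Shannon divergence of the components plus their common entropy, which has a closed form. So the entropy of a mixture of two Mallows models is \#P-hard.
\end{example}

\begin{example}[Marginal likelihood]\rm
Give the center a uniform prior, and observe $k-1$ copies of $\sigma$ and one copy of $\tau$. The marginal likelihood is $W_{\sigma,\tau}(\theta^{k-1},\theta)/(n!\,Z_n(\theta)^k)$. Normalizing the Mallows posterior from $k$ complete rankings is therefore \#P-hard for every fixed $k\ge2$, although for $k=2$ each observation is a posterior mode.
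\end{example}

\section{Discussion}
\label{sec:discussion}

The recursion of \cite{meila} succeeds because the logarithm turns a Mallows likelihood into a sum over pairs of items. Theorem \ref{thm:main} shows that, unless \#P problems can be solved in polynomial time, this mechanism accounts for every tractable tame divergence. Both forms of the Generalized Mallows Model, and the Recursive Inversion Model \cite{meek}, contain the Mallows model, so all the hardness results apply to them too.

The results concern the cost of $m$ digits. They do not exclude algorithms that reach error $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$; for bounded divergences, sampling gives such additive estimates. Two cases are not classified here. One is generators that are not tame, such as those that oscillate indefinitely in $\ln t$. The other is general $f$-divergences between models with two different fixed dispersions, for which we have treated only the R\'enyi family.

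\end{document}
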